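# The cost of the convexity constant for forward-reflected-backward splitting and other deterministic methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real 2-uniformly convex and uniformly smooth Banach space with convexity constant $\mu$. For a monotone 1-Lipschitz variational inequality on the unit ball of $E$, the averaged forward-reflected-backward method has error at most $\mu/N$ after $N$ evaluations of the operator. We study how far the factor $\mu$ can be reduced by an arbitrary deterministic method. For every $\mu\ge1$ we give a space with constant $\mu$ and weakly sequentially continuous duality mapping in which the order $\mu/N$ is optimal for all $N\ge\mu$, even for affine operators. In infinite-dimensional $L_p$ spaces, $1<p\le2$, where $\mu=1/(p-1)$, the answer is different: the optimal error for affine operators has order $\sqrt\mu/N$, with absolute constants, once $N\ge6000\mu^4$. The lower bound comes from Beckner's inequality. Finally, for nonlinear operators in $L_p$ and $N\ge\mu$, the factor $\mu$ is necessary up to a power of $\log N$.

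**Keywords:** Monotone inclusion; forward-reflected-backward splitting; 2-uniformly convex spaces; lower complexity bounds; complex hypercontractivity

**Mathematics Subject Classifications:** 47H05; 47J25; 46B20; 90C60

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. We consider the inclusion

$$0\in Ax+Bx, \tag{1}$$

where $A:E\to2^{E^*}$ is maximally monotone and $B:E\to E^*$ is monotone and $L$-Lipschitz. When $A$ is a normal cone, (1) is a variational inequality. Bilinear saddle-point problems lead to an affine $B$ with skew linear part.

In Hilbert spaces, Tseng [1] solved (1) with two evaluations of $B$ per iteration, and Malitsky and Tam [2] with one. Bello, Okeke, Isyaku and Omojola [3] carried the latter method to 2-uniformly convex and uniformly smooth spaces. With a constant step size it reads

$$x_{n+1}=(J+\lambda A)^{-1}(Jx_n-2\lambda Bx_n+\lambda Bx_{n-1}), \tag{2}$$

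where $J$ is the normalized duality mapping. For solvable problems they proved weak convergence when $J$ is weakly sequentially continuous and $\lambda<1/(2\mu L)$. Here $\mu\ge1$ is the convexity constant of $E$. The Hilbert space restriction $\lambda<1/(2L)$ is sharp [4].

The passage to Banach spaces therefore shortens the steps by the factor $\mu$, which equals $1/(p-1)$ in $L_p$. The same factor appears in the error bound $O(\mu L/N)$ for the averages of (2) and of the mirror-prox method [5, 6]. We ask whether longer steps, a linesearch, another mirror map or an entirely different method can remove it.

The lower bounds of Nemirovsky [7] and of Ouyang and Xu [8] show that the order $1/N$ is optimal in Hilbert spaces. As far as we know, no lower bound for (1) that grows with $\mu$ has been published. Recent work gives reason to doubt that the usual non-Euclidean bounds are sharp. Karmarkar, O'Carroll and Sidford [9, 10] solve matrix games on simplices with $\tilde O(\epsilon^{-2/3})$ evaluations instead of $\tilde O(\epsilon^{-1})$, which is optimal up to logarithms by a result of Kornowski and Shamir [11].

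In this paper we take $A$ to be the normal cone of the unit ball and $L=1$. For $1<p\le2$ and $\mu=1/(p-1)$, we obtain the following orders for the least worst-case error of a deterministic method with $N$ evaluations of $B$. All implied constants are absolute.

| Space | Operators $B$ | Range of $N$ | Optimal error |
|---|---|---|---|
| $(\bigoplus_d\ell_p^d)_{\ell_2}$ | affine, or all | $N\ge\mu$ | $\mu/N$ |
| $\ell_p$, $L_p[0,1]$ | affine | $N\ge6000\mu^4$ | $\sqrt\mu/N$ |
| $\ell_p$, $L_p[0,1]$ | cocoercive, or all | $N\ge\mu$ | between $\mu/(N\log^42N)$ and $\mu/N$ |

The first space satisfies every hypothesis of [3]. So under those hypotheses the averaged method (2) is optimal in both $N$ and $\mu$. The second line improves both the known upper bound and the known lower bound by a factor of order $\sqrt\mu$. It also shows that $\mu$ alone does not determine the complexity.

## 2. Preliminaries

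Throughout, $1<p\le2$, $q=p/(p-1)$, and $\nu$ is a $\sigma$-finite measure. We write $U$ for the closed unit ball of $E$. For a smooth space $E$ put
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
The *convexity constant* of $E$ is the least $\mu$ such that $\|x-y\|^2\le\mu\,\phi(x,y)$ for all $x,y$. An $L_p$ space of dimension at least two has $\mu=1/(p-1)=q-1$; see [12].

**Example 2.1:** Let $Z_p=(\bigoplus_{d\ge1}\ell_p^d)_{\ell_2}$. This space is uniformly smooth, because its dual is uniformly convex [13]. The mapping $J$ is bounded and acts continuously on each finite-dimensional summand separately, so it is weakly sequentially continuous. Since $\phi$ is additive over the summands, $Z_p$ is 2-uniformly convex with constant $1/(p-1)$.

We let $A=N_U$ and measure the error of $x\in U$ by
$$\operatorname{gap}_B(x)=\sup_{y\in U}\langle By,x-y\rangle .$$
By Minty's lemma, this non-negative quantity vanishes exactly at the solutions of (1). For a ball of radius $R$ and a Lipschitz constant $L$, all our bounds on the gap are multiplied by $LR^2$.

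**Definition 2.2:** An *$N$-step method* chooses points $x_1,\dots,x_N\in E$ and an output $x_{N+1}\in U$, where each $x_t$ is an arbitrary deterministic function of $Bx_1,\dots,Bx_{t-1}$. For a class $\mathcal B$ of operators $E\to E^*$, let
$$\operatorname{err}_N(E,\mathcal B)=\inf_{\text{methods}}\ \sup_{B\in\mathcal B}\operatorname{gap}_B(x_{N+1}).$$
We write $\mathrm{Mon}$ for the class of monotone 1-Lipschitz operators and $\mathrm{Aff}$ for its affine members. The class $\mathrm{Coco}\subset\mathrm{Mon}$ consists of the operators with $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$.

Thus resolvents of $A$, duality mappings and all other computations are free. The next estimate is known [5]. We include the proof, which uses the energy of [2, 3].

**Lemma 2.3:** *Let $E$ be smooth and 2-uniformly convex with constant $\mu$, and let $B\in\mathrm{Mon}$. Run (2) with $x_{-1}=x_0=0$ and $0<\lambda\le1/(2\mu)$. Then the average of $x_1,\dots,x_N$ has gap at most $1/(2\lambda N)$. In particular, $\operatorname{err}_N(E,\mathrm{Mon})\le\mu/N$.*

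**Proof:** Fix $y\in U$. Put $b_n=Bx_n-Bx_{n-1}$ and
$$a_n=\phi(y,x_n)+2\lambda\langle b_n,y-x_n\rangle+\tfrac12\phi(x_n,x_{n-1}).$$
For every $z$ we have $2\lambda|\langle b_n,z-x_n\rangle|\le\frac12\phi(x_n,x_{n-1})+\frac12\phi(z,x_n)$. Taking $z=y$ gives $a_n\ge0$. From (2), and then taking $z=x_{n+1}$,
$$\begin{aligned}2\lambda\langle Bx_{n+1},x_{n+1}-y\rangle&\le\phi(y,x_n)-\phi(y,x_{n+1})-\phi(x_{n+1},x_n)+2\lambda\langle b_n-b_{n+1},y-x_{n+1}\rangle\\&\le a_n-a_{n+1}.\end{aligned}$$
Sum over $0\le n<N$, and use monotonicity and $a_0\le1$. ■

Our lower bounds are first proved in finite-dimensional models.

**Definition 2.4:** Let $\Omega$ be a finite set with the uniform probability, and let $\mathcal I$ be a partition of $\{1,\dots,n\}$. The space
$$X=\Big(\bigoplus_{I\in\mathcal I}L_p(\Omega^I)\Big)_{\ell_2}$$
is a *model of length $n$*. The component $x_I$ of $x\in X$ is a function of the variables $\omega_t$, $t\in I$. We identify $X^*$ with the same vector space, normed with $q$ in place of $p$. Let $X_t$ consist of the elements that do not depend on $\omega_{t+1},\dots,\omega_n$. A map $F:X\to X^*$ is a *chain* if $F(X_t)\subset X_{t+1}$ for $0\le t<n$.

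The following lemma adapts the resisting oracle of Nemirovsky and Yudin [14].

**Lemma 2.5:** *Let $F$ be a chain on a model $X$ of length $n\ge N+1$. Suppose that $E=Z_p$, or that $|\mathcal I|=1$ and $E=L_p(\nu)$ is infinite-dimensional. For every $N$-step method there is a linear map $Q:E\to X$ such that*

(i) *$\|Q\|\le1$ and $Q(U)\supset\{z\in X:\|z\|\le\frac12\}$;*

(ii) *the output of the method on $B=Q^*FQ$ satisfies $Qx_{N+1}\in X_{n-1}$.*

*If $F$ belongs to $\mathrm{Aff}$ or $\mathrm{Coco}$, then so does $B$. Moreover,*
$$\operatorname{gap}_B(x_{N+1})\ge\inf_{x\in X_{n-1},\,\|x\|\le1}\ \sup_{\|z\|\le1/2}\langle Fz,x-z\rangle. \tag{3}$$

**Proof:** Identify $\Omega$ with the cyclic group of order $M=|\Omega|$. Put $\zeta=(3n^2M^n)^{-1}$ and fix an integer $r>n+n|\mathcal I|\zeta^{-q}$. The space $W=(\bigoplus_{I\in\mathcal I}L_p(\Omega^r))_{\ell_2}$ is isometric to the range of a norm-one projection $\pi$ of $E$.

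We shall choose distinct $i_1,\dots,i_n\in\{1,\dots,r\}$. Substituting the $i_t$-th coordinate for $\omega_t$ then defines an isometric embedding $\iota:X^*\to W^*$. Let $P_t$ denote averaging over $\omega_{t+1},\dots,\omega_n$, and put $\Delta_t=P_t-P_{t-1}$.

In round $t$ the method has produced $x_1,\dots,x_t$, where we put $x_t=x_{N+1}$ for $t>N+1$. Take an Auerbach basis $(v_{t,l})_l$ of $V_t=\operatorname{span}\{\pi x_1,\dots,\pi x_t\}$. Extend its coordinate functionals to functionals $v^*_{t,l}\in W^*$ of norm one.

By the Hausdorff–Young inequality, the components of the $v_{t,l}$ have altogether at most $n|\mathcal I|\zeta^{-q}$ Fourier coefficients of modulus greater than $\zeta$. Choose a new index $i_t$ so that none of the corresponding characters involves $i_t$ and otherwise only coordinates among $i_1,\dots,i_{t-1}$. This is possible because each character excludes at most one index.

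For $\xi\in X^*$, the element $\iota\Delta_t\xi$ lies in one summand. It is a combination of at most $M^n$ characters that involve $i_t$ and otherwise only earlier chosen coordinates, with coefficients bounded by $\|\xi\|$. Hence $|\langle\iota\Delta_t\xi,v_{t,l}\rangle|\le M^n\zeta\|\xi\|$. Define
$$T\xi=\frac34\Big(\iota\xi-\sum_{t=1}^n\sum_l\langle\iota\Delta_t\xi,v_{t,l}\rangle v^*_{t,l}\Big),\qquad Q=T^*\pi .$$
The double sum has norm at most $\|\xi\|/3$. Thus $\frac12\|\xi\|\le\|T\xi\|\le\|\xi\|$, which gives (i) by duality.

The restriction of $T$ to $X_t$ is fixed after round $t$, and $T\Delta_s\xi$ annihilates $V_s\supset V_t$ for all $s\ge t$. So, whatever the later choices are, $Qx_t$ lies in $X_{t-1}$ and is already determined. Then $FQx_t\in X_t$, and the answer $Bx_t=\pi^*TFQx_t$ is determined after round $t$. The recursion is therefore consistent, and $Qx_{N+1}\in X_N\subset X_{n-1}$. The remaining assertions follow from (i) and (ii). ■

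We next recall some Gaussian facts. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For $u\in\mathbb C^n$ put $\mathcal E_u(g)=\exp(u\cdot g-u\cdot u/2)$, where the dot product is bilinear. Then $\int\mathcal E_u\mathcal E_v\,d\gamma=e^{u\cdot v}$. For real $u$ we have $\|\mathcal E_u\|_p=e^{(p-1)|u|^2/2}$, and these functions span a dense subspace of $L_p(\gamma)$.

**Lemma 2.6 ([15, 16]):** (i) *For every real $n\times n$ matrix $K$ with $\|K\|\le1$, there is a linear contraction $\Gamma_K$ of $L_p(\gamma)$ with $\Gamma_K\mathcal E_u=\mathcal E_{Ku}$.*

(ii) *(Beckner's inequality.) For $\theta=\sqrt{p-1}$, the map $\mathcal E_u\mapsto\mathcal E_{i\theta u}$ extends to a linear contraction $T_{i\theta}$ from complex $L_p(\gamma)$ to complex $L_q(\gamma)$.*

The operator $T_{i\theta}$ multiplies the Hermite polynomials of degree $k$ by $(i\theta)^k$. Our last lemma is a Gaussian averaging argument familiar from the theory of summing operators.

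**Lemma 2.7:** *If $T:\ell_2^m\to L_q(\nu)$ is linear and $0<w\in L_p(\nu)$, then*
$$\sum_{i=1}^m\int(Te_i)^2w^{2-p}\,d\nu\le e\Big(1+\frac mq\Big)\|T\|^2\|w\|_p^{2-p}.$$

**Proof:** Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and put $s=\sum_i(Te_i)^2$. By Fubini's theorem,
$$\mathbb E|g_1|^q\int s^{q/2}d\nu=\mathbb E\|Tg\|_q^q\le\|T\|^q\,\mathbb E|g|^q.$$
The standard moment bounds $\mathbb E|g_1|^q\ge(q/e)^{q/2}$ and $\mathbb E|g|^q\le(m+q)^{q/2}$ give $\|s\|_{q/2}\le e(1+m/q)\|T\|^2$. Since $2/q+(2-p)/p=1$, Hölder's inequality finishes the proof. ■

## 3. Main results

Both lower bounds of this section use the tridiagonal structure familiar from the Hilbert case [7, 8]. For even $n$, define the skew contraction $K$ of $\mathbb R^n$ by
$$(Ku)_t=\tfrac12(u_{t-1}-u_{t+1}),\qquad u_0=u_{n+1}=0.$$
The indicator vectors of the even and of the odd indices satisfy
$$K\mathbf 1_{\rm ev}=-\tfrac12e_1,\qquad K\mathbf 1_{\rm od}=\tfrac12e_n. \tag{4}$$

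We shall also use the following computation twice. Let $S$ be a linear skew chain with $\|S\|\le1$. Suppose that $\|a\|,\|b\|\le\rho$, that $Sa\in X_1$, and that $Sb$ annihilates $X_{n-1}$. Then $Fx=S(x-a/(4\rho))$ is a chain in $\mathrm{Aff}$. The points $z_\pm=(a\pm b)/(4\rho)$ have norm at most $\frac12$, and $Fz_\pm=\pm Sb/(4\rho)$. Hence
$$\max_\pm\langle Fz_\pm,x-z_\pm\rangle=\frac{|\langle Sb,a\rangle|}{16\rho^2}\qquad\text{for all }x\in X_{n-1}. \tag{5}$$

**Theorem 3.1:** *Let $1<p\le2$ and $\mu=1/(p-1)$. For every $N\ge1$,*
$$\frac{\mu}{320(N+\mu)}\le\operatorname{err}_N(Z_p,\mathrm{Aff})\le\operatorname{err}_N(Z_p,\mathrm{Mon})\le\frac\mu N .$$

**Proof:** The upper bound is Lemma 2.3. For the lower bound, let $m=\lfloor q\rfloor\ge\mu$, $k=\lceil N/m\rceil$ and $n=2km\ge N+1$. Cut $\{1,\dots,n\}$ into $k$ consecutive blocks of length $2m$, and split each block into its odd and its even indices. This gives a partition $\mathcal I$ into $2k$ sets of size $m$. Let $X$ be the corresponding model with $\Omega=\{-1,1\}$.

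For $t\in I$, let $h_t\in X^*$ have the single non-zero component
$$h_t(\omega)=\omega_t\prod_{s\in I,\ s<t}\mathbf 1_{\{\omega_s=1\}}$$
in the summand $I$. Put $u_t(x)=\langle h_t,x\rangle$, and define a skew operator $S$ by
$$\langle Sx,y\rangle=\frac15\sum_{t=1}^n\big(u_{t-1}(x)-u_{t+1}(x)\big)u_t(y). \tag{6}$$
If $x\in X_t$, then $u_s(x)=0$ for $s>t$, so $Sx\in\operatorname{span}\{h_1,\dots,h_{t+1}\}$. Thus $S$ is a chain.

We claim that $\|S\|\le1$. For fixed $\omega$, the sequence $(h_t(\omega))_{t\in I}$ either consists of ones or has the form $(1,\dots,1,-1,0,\dots,0)$. With a zero added at each end, it has total variation at most $4$. Integrating against $x_I$, we find that $|u_t(x)|\le\|x_I\|_p$ for $t\in I$, and that the padded sequence $(u_t(x))_{t\in I}$ has total variation at most $4\|x_I\|_p$.

Consider the products in the sum in (6) whose two indices lie in the same block $I\cup I'$. In modulus they contribute at most
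$$4\|x_{I'}\|_p\|y_I\|_p+4\|x_I\|_p\|y_{I'}\|_p.$$
By the Cauchy–Schwarz inequality, all blocks together contribute at most $4\|x\|\|y\|$. In the products that join two blocks, each component of $x$ and each component of $y$ occurs at most once. These products contribute at most $\|x\|\|y\|$, which proves the claim.

Define $a\in X$ by $a_I=2^m\prod_{t\in I}\mathbf 1_{\{\omega_t=1\}}$ on the sets of even indices and $a_I=0$ on the others. Define $b$ in the same way with the parities exchanged. Then
$$u(a)=\mathbf 1_{\rm ev},\qquad u(b)=\mathbf 1_{\rm od},\qquad\|a\|=\|b\|=2^{m/q}\sqrt k\le2\sqrt k.$$
By (4), $Sa=-h_1/5$ and $Sb=h_n/5$, so $\langle Sb,a\rangle=1/5$. Now (5) with $\rho=2\sqrt k$ and (3) give $\operatorname{err}_N(Z_p,\mathrm{Aff})\ge1/(320k)$. Finally, $k\le N/\mu+1$. ■

The spaces $L_p$ have the same convexity constant as $Z_p$, but affine problems in them are easier.

**Theorem 3.2:** *Let $1<p\le2$, let $\mu=1/(p-1)$, and let $E=L_p(\nu)$ be infinite-dimensional. Then*

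(i) *$\operatorname{err}_N(E,\mathrm{Aff})\ge\dfrac{\sqrt\mu}{100N}$ for all $N\ge\sqrt\mu$;*

(ii) *$\operatorname{err}_N(E,\mathrm{Aff})\le\dfrac{57\sqrt\mu}{N}$ for all $N\ge6000\mu^4$.*

**Proof of (i):** Let $n=2N$ and $\theta=\mu^{-1/2}$. We first work in real $L_p(\gamma)$, where $X_t$ stands for the functions of $g_1,\dots,g_t$. Define
$$Sf=\operatorname{Im}(T_{i\theta}\Gamma_Kf).$$
By Lemma 2.6, $S:L_p(\gamma)\to L_q(\gamma)$ has norm at most one. For real $u,v$ we have
$$S\mathcal E_u=e^{\theta^2|Ku|^2/2}\sin(\theta\,Ku\cdot g),\qquad\langle S\mathcal E_u,\mathcal E_v\rangle=\sin(\theta\,Ku\cdot v). \tag{7}$$
By density, the second formula shows that $S$ is skew. If $u$ is supported in $\{1,\dots,t\}$, then $Ku$ is supported in $\{1,\dots,t+1\}$. The corresponding $\mathcal E_u$ span a dense subspace of $X_t$, so the first formula shows that $S$ is a chain.

Put $\delta=\sqrt{\mu/N}$, $a=\mathcal E_{\delta\mathbf 1_{\rm ev}}$ and $b=\mathcal E_{\delta\mathbf 1_{\rm od}}$. Then $\|a\|_p=\|b\|_p=\sqrt e$. By (4) and (7), $Sa$ is a function of $g_1$. Likewise $Sb$ is an odd function of $g_n$, so it annihilates $X_{n-1}$. Moreover, $\langle Sb,a\rangle=\sin(\sqrt\mu/(2N))$. Since $\sqrt\mu/(2N)\le\frac12$, formula (5) with $\rho=\sqrt e$ gives
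$$\max_\pm\langle Fz_\pm,x-z_\pm\rangle=\frac1{16e}\sin\frac{\sqrt\mu}{2N}\ge\frac{\sqrt\mu}{92N}\qquad(x\in X_{n-1}). \tag{8}$$

It remains to discretize. Divide $\mathbb R$ into $2^j$ intervals of equal Gaussian measure. Let $P$ be the conditional expectation with respect to the product partition of $\mathbb R^n$. Its range is a model of length $n$ with one summand, and the restriction of $PF$ to this model is a chain in $\mathrm{Aff}$.

We have $\|Pz_\pm\|_p\le\frac12$, and $Pz_\pm\to z_\pm$ in $L_p(\gamma)$ as $j\to\infty$. For $x$ in the unit ball of the model,
$$\langle PFPz_\pm,x-Pz_\pm\rangle=\langle FPz_\pm,x-Pz_\pm\rangle=\langle Fz_\pm,x-z_\pm\rangle+o(1),$$
uniformly in $x$. Taking $j$ large, we obtain (i) from (8) and (3). ■

For (ii) we use mirror-prox steps [6] of length about $\mu^{-1/2}$, instead of $\mu^{-1}$. When a step fails, the direction responsible is stored and afterwards treated implicitly. This alternation between progress and learning is the 'smooth until proven guilty' idea of [9, 10]. Here Lemma 2.7, applied along an increasing sequence of weights, limits the number of failures.

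**Proof of (ii):** Write $Bx=Sx+B0$, where $S$ is linear and $\|S\|\le1$.

*Step 1: local norms.* Let $\psi(x)=\|x\|^p/p$ and
$$D(y,x)=\psi(y)-\psi(x)-\langle\psi'(x),y-x\rangle,\qquad d(y,x)=\sqrt{2\mu D(y,x)}.$$
For $0<w\in E$, define the Hilbert norm $|h|_w=(\int h^2w^{p-2}d\nu)^{1/2}$. It does not increase when $w$ increases. We have
$$\|h\|^2\le\|w\|^{2-p}|h|_w^2,\qquad\text{and}\qquad|y-x|_w\le d(y,x)\quad\text{if }|x|,|y|\le w. \tag{9}$$
The first inequality is Hölder's. The second holds because the second derivative of $|s|^p/p$ is $(p-1)|s|^{p-2}$. Letting $w$ decrease to $|x|+|y|$, we get $\|y-x\|^2\le4\mu D(y,x)$ for $x,y\in U$.

For $x\in U$ and $\xi\in E^*$, let $R_x(\xi)$ be the minimizer of $\langle\xi,\cdot\rangle+D(\cdot,x)$ over $U$. The optimality condition for $y=R_x(\xi)$ is
$$\langle\xi,y-u\rangle\le D(u,x)-D(u,y)-D(y,x)\qquad(u\in U). \tag{10}$$
If $z=R_x(\xi')$, adding two instances of (10) gives $D(y,z)+D(z,y)\le\langle\xi'-\xi,y-z\rangle$. Therefore
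$$\|R_x(\xi)-R_x(\xi')\|\le2\mu\|\xi-\xi'\|. \tag{11}$$

*Step 2: the method.* Put
$$\bar\lambda=\frac1{14\sqrt\mu},\qquad\eta=\frac1{12\mu^{3/2}},$$
and fix a strictly positive $w_0\in U$. The method maintains a point $x\in U$, a positive weight $w\ge|x|$, and a finite-dimensional subspace $V$ on which $S$ is known. Each element of $V$ is bounded in modulus by a multiple of $w$. Initially $x=0$.

The run is divided into *epochs*. An epoch starts by setting $w=|x|+w_0$ and $V=\{0\}$. It then repeats the following *trial* until $\|w\|>3$.

1. Evaluate $Bx$. Find $\lambda\in[0,\bar\lambda]$, $v\in V$ and $y\in U$ such that
$$y=R_x(\lambda(Bx+Sv)),\qquad\lambda=\bar\lambda\min\{1,(2-d(y,x)/\eta)_+\},$$
and $v$ is the orthogonal projection of $y-x$ onto $V$ for $|\cdot|_{w'}$, where $w'=\max\{w,|y|\}$.
2. Evaluate $By$. Put $f=y-x-v$, so that $Sf=By-Bx-Sv$ is known. Put $z=R_x(\lambda By)$ and $w''=\max\{w',|z|\}$.
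3. If
$$\lambda\langle Sf,y-z\rangle\le D(z,y)+\tfrac12D(y,x), \tag{12}$$
*accept* the trial and replace $x$ by $z$. Otherwise *reject* it and replace $V$ by $V+\mathbb Rf$. In both cases replace $w$ by $w''$.

After $H=\lfloor N/2\rfloor$ trials in total, the method returns the average $\bar y$ of the accepted points $y$, weighted by their step sizes $\lambda$.

We check that the system in item 1 is solvable. Given $(\lambda,v)$, compute $y$ from the first equation, and then a new pair $(\lambda,v)$ from the other two conditions. For $h\in V$, the function $h\max\{w,|y|\}^{p-2}$ is dominated by a multiple of $w^{p-1}\in L_q(\nu)$. Hence it depends continuously on $y$ as an element of $L_q(\nu)$. So the Gram system that defines the projection depends continuously on $y$, and by (11) the whole map is continuous. By (9), the new $v$ satisfies
$$\|v\|^2\le\|w'\|^{2-p}|y-x|_{w'}^2\le4\|w'\|^2\le64,$$
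because $|y-x|\le 2w'$ and $\|w\|\le3$. Brouwer's theorem gives a fixed point.

At a fixed point $\lambda>0$, since $\lambda=0$ would force $y=x$ and hence $\lambda=\bar\lambda$. Consequently
$$d(y,x)<2\eta,\qquad\text{and}\qquad d(y,x)>\eta\quad\text{if }\lambda<\bar\lambda. \tag{13}$$

*Step 3: accepted trials.* Apply (10) to $z=R_x(\lambda By)$ at the point $u$, and to $y=R_x(\lambda(By-Sf))$ at the point $z$. Adding these and using (12), we get
$$\lambda\langle By,y-u\rangle\le D(u,x)-D(u,z)-\tfrac12D(y,x).$$
Let $\sum'$ denote summation over the accepted trials. Monotonicity and $D(u,0)\le1$ give
$$\Big({\sum}'\lambda\Big)\langle Bu,\bar y-u\rangle+\frac12{\sum}'D(y,x)\le1\qquad(u\in U).$$
Taking the supremum over $u$, and separately taking $u=\bar y$, we obtain
$$\operatorname{gap}_B(\bar y)\le\Big({\sum}'\lambda\Big)^{-1},\qquad{\sum}'d(y,x)^2\le4\mu. \tag{14}$$
The second inequality is also true, trivially, if no trial is accepted.

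*Step 4: growth of the weight.* In every trial, $\|w'\|\le4$ and $|f|_{w'}\le|y-x|_{w'}\le d(y,x)$. By (9), both $\|f\|$ and $\|y-x\|$ are at most $2d(y,x)$. By (11),
$$\|z-y\|\le2\mu\bar\lambda\|f\|\le\sqrt\mu\,d(y,x).$$
Since $w''\le w+|y-x|+|z-y|$, it follows from (13) that
$$\|w''\|-\|w\|\le3\sqrt\mu\,d(y,x)\le\frac1{2\mu}. \tag{15}$$
In particular, all weights have norm at most $4$.

*Step 5: each epoch has fewer than $\mu$ rejections.* In a rejected trial, $f\ne0$ and $z\ne y$. By (9),
$$\bar\lambda\langle Sf,y-z\rangle>\frac1{2\mu}\Big(|z-y|_{w''}^2+\frac12|f|_{w'}^2\Big)\ge\frac{|z-y|_{w''}|f|_{w'}}{\sqrt2\,\mu}.$$
By the Cauchy–Schwarz inequality, $\hat f=f/|f|_{w'}$ therefore satisfies
$$\int(S\hat f)^2(w'')^{2-p}d\nu>\frac1{2\mu^2\bar\lambda^2}=\frac{98}\mu. \tag{16}$$

Let $\hat f_1,\dots,\hat f_m$ come from the rejections of one epoch, and let $w_1'\le\dots\le w_m'$ be the corresponding weights. Each $\hat f_i$ is orthogonal to its predecessors for $|\cdot|_{w_i'}$. So for real $c_j$ and $i\ge2$,
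$$\Big|\sum_{j\le i}c_j\hat f_j\Big|_{w_i'}^2=\Big|\sum_{j<i}c_j\hat f_j\Big|_{w_i'}^2+c_i^2\le\Big|\sum_{j<i}c_j\hat f_j\Big|_{w_{i-1}'}^2+c_i^2.$$
By induction and (9), $\|\sum_jc_j\hat f_j\|\le2(\sum_jc_j^2)^{1/2}$. Thus $Te_i=S\hat f_i$ defines an operator $\ell_2^m\to L_q(\nu)$ of norm at most $2$.

Apply Lemma 2.7 with the last weight of the epoch, which dominates every $w''$ of that epoch. Together with (16), this gives
$$\frac{98m}{\mu}\le16e\Big(1+\frac mq\Big)\le44+\frac{44m}\mu .$$
Hence $m<\mu$.

*Step 6: counting.* During a completed epoch, $\|w\|$ rises from at most $2$ to more than $3$. By (15) and Step 5, the rejected trials account for at most $\frac12$ of this rise. By (14) and (15), the accepted trials of the whole run account for a rise of at most
$$3\sqrt\mu\,{\sum}'d(y,x)\le6\mu\sqrt H.$$
There are therefore at most $1+12\mu\sqrt H$ epochs, and at most $13\mu^2\sqrt H$ rejections. By (13) and (14), at most $4\mu/\eta^2=576\mu^4$ accepted trials have $\lambda<\bar\lambda$.

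Since $H\ge52^2\mu^4$, each of the last two counts is at most $H/4$. So at least $H/2$ trials are accepted with $\lambda=\bar\lambda$. By (14),
$$\operatorname{gap}_B(\bar y)\le\frac{28\sqrt\mu}H\le\frac{57\sqrt\mu}N.\qquad\blacksquare$$

**Remark 3.3:** The method in (ii) saves evaluations of $B$ only. Each trial solves a fixed-point problem in fewer than $\mu+1$ real unknowns, and we make no claim about its arithmetic cost. We also do not claim that the threshold $6000\mu^4$ is optimal.

## 4. Application

### 4.1. Monotone equations

The obstruction in Theorem 3.1 is not caused by the constraint. It is already present in (1) with $A=0$.

**Corollary 4.1:** *Let $1<p\le2$ and $\mu=1/(p-1)$. Consider any deterministic method that makes $N$ evaluations of $B$ and returns a point $x\in Z_p$. There is a 1-Lipschitz affine operator $B$, with skew linear part and a zero in $U$, for which*
$$\|Bx\|\ge\frac{\mu}{160(N+\mu)}.$$

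**Proof:** The proof of Lemma 2.5(i) and (ii) does not use that the output lies in $U$. Take $B=Q^*FQ$, with $F$ as in the proof of Theorem 3.1. Both $a/(4\rho)$ and $b/(2\rho)$ belong to $Q(U)$. Hence $B$ has a zero in $U$. Since $S$ is skew and $Qx\in X_{n-1}$,
$$\|Bx\|\ge\frac{|\langle FQx,b\rangle|}{2\rho}=\frac{|\langle Sb,a\rangle|}{8\rho^2}=\frac1{160k}.\qquad\blacksquare$$

### 4.2. Nonlinear variational inequalities in $L_p$

We finally show that Theorem 3.2(ii) does not extend to nonlinear operators, even to cocoercive ones. We build a chain on $\ell_\infty^n$ and transfer it to $L_p$. A transfer of this kind was used for convex minimization by Guzmán and Nemirovski [17].

**Theorem 4.2:** *There is an absolute constant $c>0$ with the following property. If $1<p\le2$, $\mu=1/(p-1)$, $E=L_p(\nu)$ is infinite-dimensional and $N\ge\mu$, then*
$$\operatorname{err}_N(E,\mathrm{Coco})\ge\frac{c\,\mu}{N\log^4(2N)}.$$

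**Proof:** Let $n=N+3$, $\Lambda=\log(2n^2)\ge3$ and $\ell(s)=\log(n^2s)$. For $y$ in the probability simplex $\Sigma\subset\mathbb R^n$, put
$$z_t=y_t+n^{-2},\qquad\sigma_t=n^{-2}+\sum_{s>t}z_s,\qquad G_t(y)=\sigma_t\big(\ell(z_t)-\Lambda^2\ell(\sigma_t)\big)+\frac{\Lambda t}n .$$
All $z_t$ and $\sigma_t$, including $\sigma_0$, lie in $[n^{-2},2]$. On this interval $0\le\ell\le\Lambda$, so $|G_t|\le2\Lambda^3$.

*Strong monotonicity of $G$.* Let $\sum_th_t=0$, and put $H_t=\sum_{s>t}h_s$, so that $H_0=H_n=0$. Put $r_t=z_t/\sigma_{t-1}$ and $\beta_t=1+\ell(\sigma_t)$. Then
$$\langle G'(y)h,h\rangle=\sum_t\Big[\Big(\frac1{r_t}-1\Big)h_t^2+\ell(z_t)H_th_t-\Lambda^2\beta_tH_th_t\Big].$$
We have $-2H_th_t=h_t^2+H_t^2-H_{t-1}^2$ and $\beta_{t-1}-\beta_t=-\log(1-r_t)\ge r_t$. Summation by parts gives
$$-\sum_t\beta_tH_th_t\ge\frac12\sum_t(h_t^2+r_tH_{t-1}^2).$$
Since $H_t=H_{t-1}-h_t$, we also have
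$$\ell(z_t)H_th_t\ge-\Lambda h_t^2-\frac{h_t^2}{2r_t}-\frac{\Lambda^2}2r_tH_{t-1}^2.$$
Now $\Lambda^2/2\ge\Lambda+1$ and $\sum_tr_t\le\beta_0-\beta_n\le\Lambda$. Combining these estimates,
$$\langle G'(y)h,h\rangle\ge\sum_t\frac{h_t^2}{2r_t}\ge\frac{\|h\|_1^2}{2\Lambda}.$$

Consequently, for each $u\in\mathbb R^n$ there is a unique $y(u)\in\Sigma$ with
$$\langle G(y(u))+u,\,y'-y(u)\rangle\ge0\qquad\text{for all }y'\in\Sigma. \tag{17}$$
Adding two instances of (17) shows that $\Phi(u)=-y(u)/(2\Lambda)$ satisfies
$$\langle\Phi(u)-\Phi(u'),u-u'\rangle\ge\|\Phi(u)-\Phi(u')\|_1^2. \tag{18}$$

*The chain property.* Suppose that $u_s=0$ for all $s>t$, and that the last index $l$ in the support of $y=y(u)$ satisfies $l\ge t+2$. Then $\sigma_{l-1}\le z_l+1/n$. The derivative of $s\ell(s)$ is at least one on $[n^{-2},2]$, so
$$G_l(y)-G_{l-1}(y)\ge-\Lambda\sigma_{l-1}+\Lambda^2z_l+\frac\Lambda n>0.$$
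As $u_{l-1}=u_l=0$, moving mass from $l$ to $l-1$ contradicts (17). Thus $\Phi(u)$ is supported in $\{1,\dots,t+1\}$.

*Transfer to $L_p$.* Let $X=L_p(\{-1,1\}^n)$ and $u_t(x)=\langle\omega_t,x\rangle$. Put $\delta=\sqrt{\mu/n}\le1$, $\tau=\delta/(36\Lambda^3)$ and
$$Fx=\tau\sum_t\Phi_t(u(x)/\tau)\,\omega_t .$$
This map is a chain. It belongs to $\mathrm{Coco}$ by (18), since $\|\sum_tc_t\omega_t\|_q\le\sum_t|c_t|$.

The vector $v=4\Lambda^3\mathbf 1-G(e_n)$ has entries in $[2\Lambda^3,6\Lambda^3]$, and $y(v)=e_n$. Let $\tilde z=\frac16\prod_t(1+6\tau v_t\omega_t)$. Then $u(\tilde z)=\tau v$ and $6\tau v_t\le\delta$. For $|s|\le1$, Jensen's inequality gives $\mathbb E(1+s\omega_t)^p\le(1+s^2)^{p-1}$. Hence $\|\tilde z\|_p\le e^{n\delta^2/q}/6\le\frac12$.

For $x\in X_{n-1}$ we have $u_n(x)=0$, and so
$$\langle F\tilde z,x-\tilde z\rangle=\frac{\tau^2v_n}{2\Lambda}\ge\tau^2\Lambda^2=\frac{\mu}{1296\,n\Lambda^4}.$$
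The theorem follows from (3). ■

**Remark 4.3:** At $N=\lceil6000\mu^4\rceil$, the optimal error in $L_p$ for cocoercive operators is at least a constant times $\sqrt\mu/\log^4(2\mu)$ times the optimal error for affine ones. We do not know whether the logarithm in Theorem 4.2 can be removed, or whether our lower bounds hold for randomized methods.
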